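\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\Pk}{\widehat{\mathfrak{P}}^k}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Qk}{\widehat{\mathbb{Q}}^k}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\saa}{\rho_k^{\mathrm{SAA}}}

\title{Protection Offered by Sample-Supported Moment Ambiguity Sets in Two-Stage Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} The distributionally robust stochastic decomposition method of Gangammanavar and Bansal replaces a moment-based ambiguity set by the reweightings of $k$ observations that preserve the sample moments. We ask how much of the true ambiguity this replacement protects against when the number $d$ of random parameters is large. Our measure is the largest factor $\rho_k$ such that every distribution in the true set, shrunk by $\rho_k$ and centered at the sample mean, is covered for all convex recourse functions at once. For independent bounded parameters with mean or mean-covariance information, we prove that $\rho_k\sim B^{-1}\sqrt{2\log(k/d)/d}$ when $d^{1+\gamma}\le k\le e^{o(d)}$, where $B$ is the radius of the marginals in standard deviations. The convex hull of the sample already imposes this limit, so the covariance constraints cost nothing to first order. Higher moments behave differently. With moments up to order $t\ge3$ and symmetric two-point marginals, the factor stalls between $k=d^{\lfloor t/2\rfloor+1}$ and $k=d^t$. For these marginals we find the exact asymptotics for every $t$, up to exponential sample sizes. For other marginals we find them within a factor $B^2$. The results quantify the gain over sample average approximation and give a linear programming upper bound on the true optimal value.

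\section{Introduction}\label{sect:intro}
Decisions with recourse must often be made when only a few moments of the uncertain parameters are trusted. A standard model for this situation is the two-stage distributionally robust linear program (2-DRLP)
\begin{align}\label{eq:drlp}
\min~\{g_0^\top x+\QQ(x)~|~x\in\mathcal X\},\qquad \QQ(x)=\max_{P\in\PP}\E_P[Q(x,\omega)].
\end{align}
Here $\mathcal X$ is a polytope and $Q(x,\omega)=\min\{g^\top y~|~Wy=r(\omega)-T(\omega)x,\ y\ge0\}$. We take $r$ and $T$ affine in $\omega\in\RR^d$, and the dual feasible region nonempty and bounded. Then $Q(x,\cdot)$ is finite and convex on $\RR^d$. Given a distribution $P^\star$ with compact support $\Omega$ and a vector $\psi$ of moment functions that includes the constant $1$, the ambiguity set is
\[
\PP=\{P\text{ a probability distribution on }\Omega~|~\E_P[\psi]=\E_{P^\star}[\psi]\}.
\]

In their distributionally robust stochastic decomposition (DRSD) method, Gangammanavar and Bansal \cite{GB} estimate both the support and the moments from independent observations $\omega^1,\dots,\omega^k$ of $P^\star$. Their approximate ambiguity set, and the worst-case cost that goes with it, are
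\begin{align*}
\Pk=\Big\{p\in\RR^k_+~\Big|~\sum_{j=1}^kp_j\psi(\omega^j)=\frac1k\sum_{j=1}^k\psi(\omega^j)\Big\},\qquad
\Qk(x)=\max_{p\in\Pk}\sum_{j=1}^kp_jQ(x,\omega^j).
\end{align*}
Their analysis lets $k\to\infty$ for a fixed problem. Their two largest test problems, however, have $10^{18}$ and $10^{81}$ scenarios, and the reported estimates for both are still rising at $k=2000$. In such problems the sample is far from filling the support. What does a decision computed from $\Pk$ then protect against?

As is customary in robust optimization \cite{BTN}, we compare the two models by rescaling the uncertainty. Place the origin at the mean of $P^\star$ and let $\bar\omega$ be the sample mean. The \emph{protection factor} $\rho_k$ is the largest $\rho\ge0$ such that
\begin{align}\label{eq:factor}
\max_{P\in\PP}\E_P[f(\bar\omega+\rho\,\omega)]\le\max_{p\in\Pk}\sum_{j=1}^kp_jf(\omega^j)\qquad\text{for all convex }f:\RR^d\to\RR.
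\end{align}
The left side is convex in $\rho$ and smallest at $\rho=0$, so \eqref{eq:factor} holds throughout $[0,\rho_k]$. Thus a sample of size $k$ hedges against the true ambiguity at the fraction $\rho_k$ of its real amplitude, for every two-stage model and every decision. Restricting the right side of \eqref{eq:factor} to the weights $p_j=1/k$ defines the factor $\saa\le\rho_k$ of sample average approximation (SAA), which ignores ambiguity altogether.

\subsection{Contributions}
We work with independent bounded coordinates and let $d\to\infty$. The constant $B\ge1$ is the root mean square, over the coordinates, of the largest deviation from the mean measured in standard deviations. Unless noted otherwise, $d^{1+\gamma}\le k\le e^{o(d)}$ for a fixed $\gamma>0$.
\begin{enumerate}
\item \emph{A Sharp Law for Mean and Covariance Information}: If $\PP$ fixes the means, any fixed number of marginal moments, or the mean and the covariance matrix, then
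\[
\rho_k=(1+o(1))\,\frac1B\sqrt{\frac{2\log(k/d)}{d}}
\]
in probability (Theorem \ref{thm:main}). No larger factor is possible even if all weight vectors are allowed on the right side of \eqref{eq:factor}.
\item \emph{A Plateau for Higher Moments}: For moments up to any fixed order $t$ we determine $\rho_k$ within a factor $B^2$. For symmetric two-point marginals, $k=d^\alpha$ and $\ell=\lfloor t/2\rfloor$, we obtain
\begin{align}\label{eq:phases}
\frac{d\,\rho_k^2}{2\log d}\longrightarrow
\begin{cases}
\alpha-1&\text{if }1<\alpha\le\ell+1,\\
\ell&\text{if }\ell+1\le\alpha\le t,\\
\alpha-\lceil t/2\rceil&\text{if }\alpha\ge t.
\end{cases}
\end{align}
In the last range, matching about $d^t$ moments divides the effective sample size by only $d^{\lceil t/2\rceil}$. When $k$ is exponential in $d$, the limit of $\rho_k$ solves an entropy equation that does not involve $t$ (Theorem \ref{thm:exp}).
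\item \emph{Consequences for Two-Stage Problems}: We give the corresponding law for $\saa$. With two-point marginals, mean-covariance information and $k=d^\alpha\ge d^2$, the set $\Pk$ improves on SAA by the factor $\sqrt{\alpha-1}$. We also show that inflating the scenarios gives an upper bound on \eqref{eq:drlp}, and that for $k\ge d^{\ell+1}$ a single explicit second-stage program attains \eqref{eq:phases}.
\end{enumerate}

\subsection{Related work}
Consistency of approximate ambiguity sets is studied by Riis and Andersen \cite{RA}, Sun and Xu \cite{SX}, and in \cite{GB}. The set $\Pk$ remains in use; see, e.g., \cite{TB}. Liu, Pichler and Xu \cite{LPX} bound the error of discretizing a moment set through the distance between the support and the chosen points. Bounds of that kind become informative only when $k$ is exponential in $d$. Some loss is to be expected at polynomial sample sizes, since Bertsimas et al.\ \cite{BDNT} show that the mean-covariance problem with right-hand side uncertainty on $\RR^d$ is NP-hard.

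The closest results concern random polytopes. If only the mean is fixed, \eqref{eq:factor} says that the convex hull of the sample contains $\bar\omega+\rho\Omega$. Inclusions of order $\sqrt{\log(k/d)/d}$ were proved by Giannopoulos and Hartzoulaki \cite{GH} and by Litvak et al.\ \cite{LPRT}. Gu\'edon et al.\ \cite{GKKMR} and Hayakawa, Lyons and Oberhauser \cite{HLO} extended them to floating bodies of general symmetric distributions. The entropy function of Theorem \ref{thm:exp} appears in the study of random $0/1$ polytopes by Dyer, F\"uredi and McDiarmid \cite{DFM}. We therefore claim no novelty for the mean-only case. With further moments, the representations of different points of the hull must mix to a distribution with prescribed moments, and hull inclusion gives no control over this.

A second line of work asks when a random sample supports \emph{some} distribution with the true moments. Austrin and H{\aa}stad \cite{AH} treat $t$-wise independence, and Hayakawa, Oberhauser and Lyons \cite{HOL} show that a sample proportional to the number of moments suffices for product distributions. We need a distribution on the sample that dominates \emph{each} shrunken member of $\PP$. Our result for SAA is in the spirit of the price of correlations \cite{ADSY}. For $t=2$ it is a finite-sample relative of the extremal inequalities of Schechtman and Schmuckenschl\"ager \cite{SS} and Barthe \cite{Barthe} for Gaussian averages of norms and gauges. We are not aware of earlier work that determines $\rho_k$ beyond first moments.

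Several of our tools are borrowed. The smoothing in \S\ref{sect:smooth} is a version of the noise operator \cite{OD}, and truncated likelihood ratios are familiar from importance sampling \cite{CD}. Proposition \ref{prop:hyper} is a standard hypercontractive estimate \cite{OD,HOL}, and bounds like Proposition \ref{prop:sparse} appear in \cite{GLPT}. The extremal examples use the small sample spaces of Alon, Babai and Itai \cite{ABI}.

\subsubsection*{Organization}
The assumptions and the basic estimates are in \S\ref{sect:sets}. In \S\ref{sect:transfer} we turn members of $\PP$ into members of $\Pk$. The main theorems follow in \S\ref{sect:analysis}, and \S\ref{sect:consequences} applies them to 2-DRLPs. Appendix \ref{sect:proofs} contains the proofs of the auxiliary estimates.

\subsubsection*{Notations and Definitions}
Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\|\cdot\|$ is the Euclidean norm. For a function $h$ on $\Omega$, both $\E[h]$ and $\|h\|_r$ refer to $P^\star$. For $v\in\RR^k$ we write $\Eh[v]=k^{-1}\sum_jv_j$, and we identify a function with the vector of its values on the sample. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $d\to\infty$. The positive constants $c$ and $C$ may change from line to line. They depend on parameters that are declared fixed, but never on $d$ or $k$. Inequalities are asserted for large $d$.

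\section{Moment Functions and Ambiguity Sets}\label{sect:sets}
Fix integers $1\le t\le s$ and put $\ell=\lfloor t/2\rfloor$. Let $\HH$ be the space of functions on $\Omega$ spanned by the monomials of degree at most $s$ that involve at most $t$ coordinates. The components of $\psi$ form a basis of $\HH$. The choice $t=1$ fixes $s$ marginal moments, $t=s=2$ fixes the mean and covariance, and $t=s$ fixes all moments up to order $t$. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $P^\star=\nu_1\otimes\dots\otimes\nu_d$, where each $\nu_i$ has mean $0$ and variance $1$.\label{A1}
\item For a fixed $K$, every univariate polynomial $g$ of degree at most $s$ satisfies $|g|\le K\|g\|_{L^2(\nu_i)}$ on the support of $\nu_i$, for all $i$.\label{A2}
\item $k\ge d^{1+\gamma}$ for a fixed $\gamma>0$.\label{A3}
\end{enumerate}
The normalization in \ref{A1} is a choice of origin and units. Assumption \ref{A2} holds whenever the standardized marginals come from a fixed finite list of compactly supported laws. Let $B_i\in[1,K]$ be the largest absolute value in the support of $\nu_i$, and let $B^2=d^{-1}\sum_iB_i^2$. Then $\max_{a\in\Omega}\|a\|^2=B^2d$, and $B=1$ exactly when $P^\star$ is uniform on $\{-1,1\}^d$.

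\subsection{The Moment Functions}
Neither ambiguity set depends on the choice of basis. We use the orthonormal basis made of products of univariate orthonormal polynomials. It contains all multilinear monomials of degree at most $t$. With $q=\dim\HH$, we have $cd^t\le q\le Cd^t$ and $\|\psi(\omega)\|^2\le K^{2t}q$ on $\Omega$. Throughout,
\[
H=e\,(10K^2\log k)^{t/2}.
\]
The first result says that no moment function is concentrated on a rare event.

\begin{proposition}\label{prop:hyper}
Let $h\in\HH$ with $\|h\|_2=1$. Then $\|h\|_r\le(rK^2)^{t/2}$ for $r\ge2$. Moreover, $\E|h|\ge c$ and $P^\star(|h|>H)\le k^{-10}$.
\end{proposition}
\begin{proof}See Appendix \ref{sect:proofs}.\end{proof}

The second limits the effect of a small group of observations on the sample moments, however the group is selected.

\begin{proposition}\label{prop:sparse}
W.h.p., for all integers $m\ge0$ and all $u\in[-1,1]^k$ with $\sum_j|u_j|\le m$,
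\[
\Big\|\sum_ju_j\psi(\omega^j)\Big\|\le C\sqrt{mq}+2Hm.
\]
\end{proposition}
\begin{proof}See Appendix \ref{sect:proofs}.\end{proof}

\subsection{Smoothing the True Ambiguity Set}\label{sect:smooth}
By Carath\'eodory's theorem, the left side of \eqref{eq:factor} is attained by a finitely supported $P$. Its atoms will usually be absent from the sample. We replace each atom $a\in\Omega$ by the product distribution $P_a$ whose density with respect to $P^\star$ is
\[
L_a(\omega)=\prod_{i=1}^d(1+\rho a_i\omega_i).
\]
This is a probability density when $\rho\max_iB_i^2\le1$, and $P_a$ has mean $\rho a$. The replacement preserves the moments:
\begin{align}\label{eq:preserve}
\sum_aP(a)\,\E[L_ah]=\E[h]\qquad\text{for all finitely supported }P\in\PP\text{ and all }h\in\HH.
\end{align}
Indeed, if $h$ depends on a set $J$ of at most $t$ coordinates, then $\E[L_ah]=\E[h\prod_{i\in J}(1+\rho a_i\omega_i)]$. Every nonconstant monomial in $a$ in the expansion lies in $\HH$, so it has mean zero under $P$.

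For $M\ge1$ let $\kappa_a=\min\{L_a,M\}$. For a finitely supported measure $\mu\ge0$ on $\Omega$ with total mass $|\mu|$, let $\kappa_\mu=\sum_a\mu(a)\kappa_a$. Part (b) below is the source of the term $\ell$ in \eqref{eq:phases}. The moment constraints force the atoms of $P$ apart, so the mixture $\kappa_P$ is flatter than a single $\kappa_a$ by a factor of about $d^\ell$.

\begin{proposition}\label{prop:overlap}
Suppose $\rho\to0$, put $\beta=\rho^2B^2d$, and fix $\eta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Uniformly in $a\in\Omega$, $\ 1-\E[\kappa_a]\le M^{-\eta}\exp\{(1+o(1))\,\eta(1+\eta)\beta/2\}$.
\item Let $\tau=CM(\beta^2/d)^\ell$. For all finitely supported $P\in\PP$ and all $0\le\mu\le P$, we have $\E[\kappa_\mu^2]\le|\mu|(e|\mu|+\tau)$. If $t\ge2$, then also $\E[\kappa_P^2]\le1+2\beta/\sqrt d+\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We have $1-\E[\kappa_a]=\E[(L_a-M)_+]\le M^{-\eta}\E[L_a^{1+\eta}]$. By Taylor's theorem,
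\[
\E[(1+\rho a_i\omega_i)^{1+\eta}]=1+(1+o(1))\,\eta(1+\eta)\rho^2a_i^2/2
\]
uniformly in $i$ and $a$. Multiply over $i$ and use $\|a\|^2\le B^2d$.

(b) For $a,b\in\Omega$ put $X=\rho^2a^\top b$. Since $\E[L_aL_b]=\prod_i(1+\rho^2a_ib_i)$ and $\E[\kappa_a]\le1$,
\[
\E[\kappa_a\kappa_b]\le\min\{e^X,M\}.
\]
For fixed $a$, the function $b\mapsto X^{2\ell}$ lies in $\HH$, so it has the same mean under $P$ as under $P^\star$. Markov's inequality and Proposition \ref{prop:hyper} give $P(X>1)\le C(\rho^4\|a\|^2)^\ell\le C(\beta^2/d)^\ell$; for $\ell=0$ this is trivial. Summing against $\mu(a)\mu(b)$, separately over $X\le1$ and $X>1$, proves the first bound. If $t\ge2$, then $\E_P|X|\le\rho^2\|a\|\le\beta/\sqrt d$. The second bound follows because $e^X\le1+2|X|$ for $X\le1$.
\end{proof}

\section{Transfer to the Observed Sample}\label{sect:transfer}
We now construct, for each finitely supported $P\in\PP$, a member of $\Pk$ that dominates a shrunken copy of $P$. A convex function may put all its weight on one very light atom of $P$, so the construction has to serve every atom. It has three steps. A network flow divides the observations among the atoms, a first correction gives each atom its exact mean, and a second correction restores the sample moments.

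The construction uses parameters $\rho$, $M\ge1$ and $\lambda\ge1$ that depend on $d$. The number $\lambda/k$ caps the mass routed to a single observation. We require the following, with some $\epsilon\to0$.
\begin{enumerate}[label=(C\arabic*)]
\item $\rho\max_iB_i^2\le1-c$ and $Md\le k^{1-c}$.\label{C1}
\item $\E[\kappa_a]\ge1-\epsilon$ for all $a\in\Omega$.\label{C2}
\item $\E[\min\{\kappa_\mu,\lambda\}]\ge(1-\epsilon)|\mu|$ whenever $0\le\mu\le P$ for a finitely supported $P\in\PP$.\label{C3}
\end{enumerate}
For $a\in\Omega$ and a unit vector $u\in\RR^d$, write $Z=u^\top(\omega-\rho a)$. Under $P_a$, it is a weighted sum of independent, centered and bounded variables. Their variances are at least $c$, because each factor of $L_a$ is at least $c$ by \ref{C1}. Hoeffding's and H\"older's inequalities therefore give
\begin{align}\label{eq:Z}
\E_{P_a}[Z]=0,\qquad\E_{P_a}[Z^{2m}]\le m!\,C^m\quad(m\ge1),\qquad\E_{P_a}|Z|\ge c.
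\end{align}
For $h\in\HH$, let $\tilde h$ denote $h$ clipped to $[-3H,3H]$. The next lemma collects the uniform laws of large numbers that we need.

\begin{lemma}\label{lem:uniform}
Under \ref{C1}, the following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item $|(\Eh-\E)[\kappa_ag]|\le k^{-c}$ for all $a$, $u$ and $g\in\{1,Z,|Z|,Z^2\}$.
\item $|(\Eh-\E)[\min\{\kappa_\mu,\lambda\}]|\le k^{-c}|\mu|$ for all $\mu$ with $|\mu|\le1$.
\item If $\lambda q\le k^{1-c}$, then $|(\Eh-\E)[\min\{\kappa_\mu,\lambda\}\tilde h]|\le k^{-c}$ for all $\mu$ with $|\mu|=1$ and all $h\in\HH$ with $\|h\|_2=1$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{sect:proofs}.\end{proof}

Both corrections rest on an elementary fact.

\begin{lemma}\label{lem:balance}
Let $z_1,\dots,z_k\in\RR^n$ satisfy $\Eh|u^\top z|\ge c_0\|u\|$ for all $u$, where $c_0>0$. Then every $b\in\RR^n$ equals $\Eh[\theta z]$ for some $\theta\in\RR^k$ with $\max_j|\theta_j|\le\|b\|/c_0$.
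\end{lemma}
\begin{proof}
The compact convex set $\{\Eh[\theta z]~|~\theta\in[-1,1]^k\}$ has support function $\Eh|u^\top z|$. Hence it contains the ball of radius $c_0$.
\end{proof}

We can now carry out the first two steps.

\begin{lemma}\label{lem:flow}
Assume \ref{C1}--\ref{C3}. There is a deterministic $\delta\le C\sqrt{\epsilon+k^{-c}}$ for which the following holds w.h.p. For every finitely supported $P\in\PP$ there are vectors $w_a\in\RR^k$, one for each atom $a$ of $P$, such that
\[
0\le w_a\le\kappa_a,\qquad\Eh[w_a]=1-\delta,\qquad\Eh[w_a\,\omega]=(1-\delta)\rho a,\qquad w:=\sum_aP(a)w_a\le\lambda.
\]
\end{lemma}
\begin{proof}
Work on the event of Lemma \ref{lem:uniform}, and let $\epsilon_1=\epsilon+k^{-c}$ with the constant of that lemma. Form a network with a source, the atoms $a$, the indices $j$, and a sink. The arcs have the capacities
\[
\text{source}\to a:\ (1-\epsilon_1)P(a),\qquad a\to j:\ P(a)\kappa_a(\omega^j)/k,\qquad j\to\text{sink}:\ \lambda/k.
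\]
Consider a cut whose source side contains exactly the atoms in a set $A$, and let $\mu$ be the restriction of $P$ to $A$. The index $j$ contributes $\kappa_\mu(\omega^j)/k$ or $\lambda/k$, depending on its side. By \ref{C3} and Lemma \ref{lem:uniform}(b), the capacity of the cut is at least
\[
(1-\epsilon_1)(1-P(A))+\Eh[\min\{\kappa_\mu,\lambda\}]\ge1-\epsilon_1.
\]
A maximum flow therefore saturates all source arcs. Multiplying the flow on the arcs $a\to j$ by $k/P(a)$ gives vectors $v_a$ with
\[
0\le v_a\le\kappa_a,\qquad\Eh[v_a]=1-\epsilon_1,\qquad\sum_aP(a)v_a\le\lambda.
\]

Next we adjust the means. We have $\Eh[\kappa_a-v_a]\le2\epsilon_1$ and $\E[L_a-\kappa_a]\le\epsilon_1$. For $g\in\{Z,|Z|\}$, the Cauchy--Schwarz inequality, Lemma \ref{lem:uniform}(a) and \eqref{eq:Z} yield
\[
\big|\Eh[v_ag]-\E_{P_a}[g]\big|\le\sqrt{2\epsilon_1\Eh[\kappa_aZ^2]}+k^{-c}+\sqrt{\epsilon_1\E_{P_a}[Z^2]}\le C\sqrt{\epsilon_1}.
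\]
So the vectors $z_j=v_{a,j}(\omega^j-\rho a)$ satisfy $\|\Eh[z]\|\le C\sqrt{\epsilon_1}$ and $\Eh|u^\top z|\ge c\|u\|$. Lemma \ref{lem:balance} provides $\theta$ with $\Eh[(1+\theta)z]=0$ and $\max_j|\theta_j|\le\delta_0:=C\sqrt{\epsilon_1}$. The vector $(1+\theta)v_a/(1+\delta_0)$ lies between $0$ and $v_a$. Its average is at least $1-\delta$, where $\delta=\epsilon_1+2\delta_0$. Scaling it down to have average exactly $1-\delta$ gives $w_a$.
\end{proof}

The last step completes $w$ to a member of $\Pk$.

\begin{theorem}\label{thm:transfer}
Assume \ref{C1}--\ref{C3}.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda=1$, then $\saa\ge(1-o(1))\rho$ w.h.p.
\item If $\epsilon\le k^{-c}$, $\lambda q\le k^{1-c}$ and $\rho^2B^2d\le2\log k$, then $\rho_k\ge(1-o(1))\rho$ w.h.p.
\end{enumerate}
\end{theorem}
\begin{proof}
All events used below are independent of the choice of $P$. Let $P\in\PP$ be finitely supported, and take $w_a$ and $w$ from Lemma \ref{lem:flow}. Suppose that some $p\in\Pk$ satisfies $kp\ge\alpha w$ with $\alpha\in(0,1]$, and put $v=kp-\alpha w\ge0$. As $P$ has mean zero, $\Eh[w\,\omega]=0$. Hence $\Eh[v]=1-\alpha(1-\delta)$ and $\Eh[v\,\omega]=\bar\omega$. It follows that $(\alpha w_a+v)/k$ is a probability vector with mean $\bar\omega+\alpha(1-\delta)\rho a$. The mixture of these vectors under $P$ is $p$. By Jensen's inequality,
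\begin{align}\label{eq:jensen}
\sum_aP(a)f\big(\bar\omega+\alpha(1-\delta)\rho a\big)\le\sum_jp_jf(\omega^j)\qquad\text{for all convex }f.
\end{align}
If $\lambda=1$, we may take $p_j=1/k$ and $\alpha=1$. This proves (i).

For (ii), note that now $\delta\le k^{-c}$. We first show that
\begin{align}\label{eq:momenterror}
\big\|\Eh[w\psi]-\E[\psi]\big\|\le k^{-c}.
\end{align}
Let $h\in\HH$ with $\|h\|_2=1$. Put $\phi=\min\{\kappa_P,\lambda\}$ and $L=\sum_aP(a)L_a$, so that $w\le\phi\le L$. We pass from $\Eh[wh]$ to $\E[Lh]$ in five steps.
\begin{enumerate}
\item The vector $(\phi-w)/\lambda$ has entries in $[0,1]$. By Lemma \ref{lem:uniform}(a), their sum is at most $m=\lceil2\delta k/\lambda\rceil$. Proposition \ref{prop:sparse} gives
\[
|\Eh[(\phi-w)h]|\le\frac\lambda k\big(C\sqrt{mq}+2Hm\big)\le C\sqrt{\lambda q/k}+CH(\delta+\lambda/k).
\]
\item Suppose $|h|>3H$ at exactly $m'$ observations, and let $\Sigma$ be the sum of $|h|$ over them. Proposition \ref{prop:sparse} gives $3Hm'\le\Sigma\le C\sqrt{m'q}+2Hm'$. So $m'\le Cq/H^2$ and $\Sigma\le Cq$, whence $|\Eh[\phi(h-\tilde h)]|\le C\lambda q/k$.
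\item By Lemma \ref{lem:uniform}(c), $|(\Eh-\E)[\phi\tilde h]|\le k^{-c}$.
\item By \ref{C3}, $|\E[(L-\phi)\tilde h]|\le3H\epsilon$.
\item We have $\|L_a\|_2^2=\prod_i(1+\rho^2a_i^2)\le k^2$, and so $\|L\|_2\le k$. By H\"older's inequality and Proposition \ref{prop:hyper}, $|\E[L(h-\tilde h)]|\le\|L\|_2\|h\|_4P^\star(|h|>H)^{1/4}\le Ck^{-3/2}$.
\end{enumerate}
Each of the five errors is at most $k^{-c}$, and $\E[Lh]=\E[h]$ by \eqref{eq:preserve}. Taking the supremum over $h$ proves \eqref{eq:momenterror}.

By orthonormality, the expectation of $\|\Eh[\psi]-\E[\psi]\|^2$ is at most $q/k$. By symmetrization and contraction (see (F2) in Appendix \ref{sect:proofs}), the expectation of $\sup_{\|h\|_2=1}\big|\Eh|h|-\E|h|\big|$ is at most $4\sqrt{q/k}$. Thus, w.h.p., $\|\Eh[\psi]-\E[\psi]\|\le k^{-c}$ and $\Eh|h|\ge c\|h\|_2$ on $\HH$. Lemma \ref{lem:balance}, applied to $z_j=\psi(\omega^j)$, now gives $\theta$ with
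\[
\Eh[(w+\theta)\psi]=\Eh[\psi],\qquad\max_j|\theta_j|\le\delta':=k^{-c}.
\]
Set $p_j=(w_j+\theta_j+\delta')/((1+\delta')k)$. Then $p\in\Pk$ and $kp\ge w/(1+\delta')$, so \eqref{eq:jensen} completes the proof.
\end{proof}

\section{Asymptotic Analysis}\label{sect:analysis}
We derive lower bounds by choosing the parameters in Theorem \ref{thm:transfer}, and then prove upper bounds. Both are expressed through
\[
\Gamma_k=\ell\log d+\log_+(k/d^t),\qquad\Lambda_k=\min\{\log(k/d),\Gamma_k\},\qquad\Lambda_k^{\mathrm{SAA}}=\min\{\log(k/d),\ell\log d\}.
\]
By \ref{A3}, the numbers $\log(k/d)$ and $\Gamma_k$ lie between $c\log k$ and $\log k$.

\begin{proposition}\label{prop:lower}
Let $\log k=o(d)$ and fix $\eta>0$. W.h.p., $\rho_k\ge(1-\eta)B^{-1}\sqrt{2\Lambda_k/d}$. If $t\ge2$, then w.h.p.\ also $\saa\ge(1-\eta)B^{-1}\sqrt{2\Lambda^{\mathrm{SAA}}_k/d}$.
\end{proposition}
\begin{proof}
It suffices to obtain the bounds with $1-O(\eta)$ in place of $1-\eta$, for $\eta<\min\{\gamma,1/4\}$. Let $\Lambda$ stand for $\Lambda_k^{\mathrm{SAA}}$ or $\Lambda_k$, and define $M$ and $\rho$ by
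\[
\log M=(1-\eta)\Lambda,\qquad\beta=\rho^2B^2d=2(1-3\eta)\Lambda.
\]
Then $\rho\to0$ and $Md/k\le(k/d)^{-\eta}$, so \ref{C1} holds. Since $(1+\eta)(1-3\eta)\le1-2\eta$, Proposition \ref{prop:overlap}(a) gives $\E[\kappa_a]\ge1-\epsilon_0$ with $\epsilon_0=e^{-\eta^2\Lambda/2}$. This is \ref{C2}. For \ref{C3}, we use $\min\{x,\lambda\}=x-(x-\lambda)_+$ together with
\begin{align}\label{eq:excess}
\E[(\kappa_\mu-\lambda)_+]\le\E[\kappa_\mu^2]/\lambda\le|\mu|\,(e|\mu|+\tau)/\lambda,
\end{align}
which follows from Proposition \ref{prop:overlap}(b).

First let $t\ge2$, $\Lambda=\Lambda_k^{\mathrm{SAA}}$ and $\lambda=1$. Then $\beta\le2\ell\log d$ and $M\le d^{(1-\eta)\ell}$, so $\tau\to0$. Moreover,
\[
\E[(\kappa_P-1)^2]\le2\epsilon_0+2\beta/\sqrt d+\tau=:\zeta^4\to0.
\]
If $|\mu|\ge\zeta$, then $\E[(\kappa_\mu-1)_+]\le\E[(\kappa_P-1)_+]\le\zeta^2\le\zeta|\mu|$. If $|\mu|<\zeta$, then \eqref{eq:excess} is at most $(e\zeta+\tau)|\mu|$. Hence \ref{C3} holds, and Theorem \ref{thm:transfer}(i) gives the bound on $\saa$. When $k<d^{t+\eta}$ we have $\Lambda_k\le(1+\eta)\Lambda_k^{\mathrm{SAA}}$, so the bound on $\rho_k$ follows as well.

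It remains to treat $k\ge d^{t+\eta}$, which by \ref{A3} includes the whole case $t=1$. Here $k/d^t\ge k^c$. Take $\Lambda=\Lambda_k=\log(k/d^{t-\ell})$ and $\lambda=(k/d^t)^{1-\eta/2}$. Then $\epsilon_0\le k^{-c}$, $\lambda q\le k^{1-c}$ and $\beta\le2\log k$. Since $Md^{-\ell}\le(k/d^t)^{1-\eta}$,
\[
(e+\tau)/\lambda\le C(\log k)^{2\ell}(k/d^t)^{-\eta/2}\le k^{-c}.
\]
By \eqref{eq:excess}, condition \ref{C3} holds with $\epsilon\le k^{-c}$. Theorem \ref{thm:transfer}(ii) applies.
\end{proof}

The upper bounds come from the fact that no member of $\Pk$ can favor a prescribed event that contains far fewer than $q$ observations. We certify this with an explicit moment function.

\begin{lemma}\label{lem:tail}
Let $\log k=o(d)$ and fix $\eta>0$. Let $\mathcal U$ be a deterministic set of at most $N$ unit vectors whose entries are bounded by $C/\sqrt d$ in absolute value, and let $F(\omega)=\max_{u\in\mathcal U}u^\top\omega$. Suppose that $\Gamma=\log N+\log_+(k/d^t)$ lies between $c\log k$ and $C\log k$, and put $y=(1+\eta)\sqrt{2\Gamma}$. Then, w.h.p.,
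\[
\sum_jp_j\,(F(\omega^j)-y)_+\le k^{-c}\qquad\text{for all }p\in\Pk.
\]
\end{lemma}
\begin{proof}
By Bernstein's inequality,
\begin{align}\label{eq:bernstein}
P^\star(F>x)\le N\exp\Big\{-\frac{x^2}{2+Cx/\sqrt d}\Big\}\qquad(x>0).
\end{align}
Since $\log k=o(d)$, this gives $P^\star(F>y)\le e^{-\eta\Gamma}\min\{1,d^t/k\}$. It also gives $\max_jF(\omega^j)\le C\sqrt{\log k}$ w.h.p. Let $S=\{j~|~F(\omega^j)>y\}$. By Markov's inequality, $m=|S|\le k^{-c}\min\{k,q\}$ w.h.p. It suffices to show that $\sum_{j\in S}p_j\le k^{-c}$ on $\Pk$.

Put $z=\sum_{i\in S}\psi(\omega^i)$ and $z_j=\sum_{i\in S\setminus\{j\}}\psi(\omega^i)$. The vector $z_j$ is independent of $\omega^j$. Propositions \ref{prop:hyper} and \ref{prop:sparse} show that, w.h.p., for all $j$,
\[
|z_j^\top\psi(\omega^j)|\le H\|z_j\|\le H\big(C\sqrt{mq}+2Hm\big)\le k^{-c}q.
\]
The function $h=z^\top\psi/q\in\HH$ therefore satisfies
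\[
\big|h(\omega^j)-\mathbf 1_{j\in S}\|\psi(\omega^j)\|^2/q\big|\le k^{-c}\qquad\text{for all }j.
\]
By Hoeffding's inequality and $\log k=o(d)$, w.h.p.\ $\|\omega^j\|^2\ge d/2$ for all $j$. The multilinear monomials of degree $t$ then give $\|\psi(\omega^j)\|^2\ge(d/2-tK^2)^t/t!\ge cq$. Consequently, every $p\in\Pk$ satisfies
\[
c\sum_{j\in S}p_j-k^{-c}\le\sum_jp_jh(\omega^j)=\Eh[h]\le Cm/k+k^{-c}.\qedhere
\]
\end{proof}

We apply the lemma once to a single direction and once to a small $t$-wise independent sample space. For the latter we use the following result of \cite{ABI}: there is a list of at most $2(2d)^\ell$ vectors in $\{-1,1\}^d$ such that any $2\ell+1$ coordinates of a uniformly chosen member $\xi$ are independent and symmetric. Note that $2\ell+1\ge t$.

\begin{proposition}\label{prop:upper}
Let $\log k=o(d)$ and fix $\eta>0$. W.h.p.,
\[
\rho_k\le(1+\eta)B^{-1}\sqrt{2\log(k/d)/d}\qquad\text{and}\qquad\rho_k\le(1+\eta)B\sqrt{2\Gamma_k/d}.
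\]
The first bound remains true if all probability vectors are allowed in \eqref{eq:factor}. If $t\ge2$, then w.h.p.\ $\saa\le(1+\eta)B\sqrt{2\ell\log d/d}$.
\end{proposition}
\begin{proof}
Suppose $\rho$ satisfies \eqref{eq:factor}. Taking $P=P^\star$ and letting $f$ be the distance to the convex hull of the sample, we get
\begin{align}\label{eq:hull}
\bar\omega+\rho\operatorname{conv}\Omega\subseteq\operatorname{conv}\{\omega^1,\dots,\omega^k\}.
\end{align}
Choose $a\in\Omega$ with $|a_i|=B_i$ for all $i$. The endpoints of the support of a standardized law have absolute values whose product is at least one. Both are thus at least $1/K$, and so $-a/K^2\in\operatorname{conv}\Omega$. By \eqref{eq:hull}, there are probability vectors $p'$ and $p''$ with means $\bar\omega+\rho a$ and $\bar\omega-\rho a/K^2$. Their mixture $p=(p'+K^2p'')/(1+K^2)$ has mean $\bar\omega$. Apply Lemma \ref{lem:tail} to $p$, with $t=s=1$ and the single vector $u=a/\|a\|$. Since $p'\le(1+K^2)p$,
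\[
u^\top\bar\omega+\rho B\sqrt d=\sum_jp'_j\,u^\top\omega^j\le(1+\eta)\sqrt{2\log(k/d)}+o(1).
\]
The term $u^\top\bar\omega$ has mean zero and variance $1/k$. As $\eta$ is arbitrary, the first bound follows. Only \eqref{eq:hull} was used.

For the second bound, write $\nu_i=(\nu_i^++\nu_i^-)/2$, where $\nu_i^\pm$ are the normalized upper and lower halves of $\nu_i$ at a median $m_i$. (An atom at $m_i$ is split if necessary.) Their means are $\pm b_i$, with $b_i=\E|\omega_i-m_i|\le1$. From $1=\E[\omega_i(\omega_i-m_i)]\le B_ib_i$ we obtain $\|b\|^2\ge\sum_iB_i^{-2}\ge d/B^2$.

Define $P$ by drawing $\xi$ from the list above, and then drawing the $\omega_i$ independently from $\nu_i^+$ or $\nu_i^-$ according to the sign $\xi_i$. Any $t$ coordinates have the same law under $P$ as under $P^\star$, so $P\in\PP$. Let $u_\xi=(b_i\xi_i)_i/\|b\|$ and $F(\omega)=\max_\xi u_\xi^\top\omega$. Then
\begin{align}\label{eq:code}
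\E_P[F(\bar\omega+\rho\omega)]\ge\E_{\xi,\omega}\big[u_\xi^\top(\bar\omega+\rho\omega)\big]=\rho\|b\|\ge\rho\sqrt d/B.
\end{align}
Lemma \ref{lem:tail} applies with $N=2(2d)^\ell$ and $\Gamma=\Gamma_k+O(1)$. It bounds the right side of \eqref{eq:factor} by $(1+\eta)\sqrt{2\Gamma}+o(1)$, which proves the second bound.

Finally, let $t\ge2$ and $y=(1+\eta)\sqrt{2\log N}$. Integrating \eqref{eq:bernstein} gives $\E[(F-y)_+]\to0$. So $\Eh[F]\le y+1$ w.h.p., and \eqref{eq:code} yields the bound on $\saa$.
\end{proof}

The two propositions combine into our main result.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3} and $\log k=o(d)$. For every fixed $\eta>0$, w.h.p.,
\[
\frac{1-\eta}{B}\sqrt{\frac{2\Lambda_k}{d}}\ \le\ \rho_k\ \le\ (1+\eta)\min\Bigg\{\frac1B\sqrt{\frac{2\log(k/d)}{d}},\ B\sqrt{\frac{2\Gamma_k}{d}}\Bigg\}.
\]
For $t\ge2$, the same holds for $\saa$ with $\ell\log d$ in place of $\Gamma_k$ and $\Lambda_k^{\mathrm{SAA}}$ in place of $\Lambda_k$. In particular,
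\[
\frac{B\,\rho_k}{\sqrt{2\Lambda_k/d}}\longrightarrow1\quad\text{in probability}
\]
under any one of the conditions (i) $t\le2$, (ii) $k\le d^{\ell+1}$, (iii) $\log k/\log d\to\infty$, (iv) $B=1$.
\end{theorem}
\begin{proof}
The inequalities are Propositions \ref{prop:lower} and \ref{prop:upper}. Under (i) or (ii), $\Lambda_k=\log(k/d)$. Under (iii), $\Lambda_k/\log(k/d)\to1$. Under (iv), the minimum equals $\sqrt{2\Lambda_k/d}$.
\end{proof}

The protection factor thus tends to zero for every subexponential sample size. On the discrete cube we can follow it all the way to one. Let
\[
I(\rho)=\tfrac{1+\rho}{2}\log(1+\rho)+\tfrac{1-\rho}{2}\log(1-\rho),
\]
which increases from $0$ to $\log2$ on $[0,1]$.

\begin{theorem}\label{thm:exp}
Let $P^\star$ be uniform on $\{-1,1\}^d$, and let $d^{-1}\log k\to R\in(0,\log2)$. For every fixed $t$, $\rho_k\to I^{-1}(R)$ in probability.
\end{theorem}
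\begin{proof}
Fix $\rho$ and $R'$ with $I(\rho)<R'<R$, and set $M=\lambda=e^{dR'}$. Under $P_a$, $\log L_a$ is a sum of $d$ independent bounded variables with mean $I(\rho)$. Hoeffding's inequality gives $1-\E[\kappa_a]\le P_a(L_a>M)\le k^{-c}$, which is \ref{C2}. It implies \ref{C3} because $\kappa_\mu\le\lambda$. Condition \ref{C1} and $\lambda q\le k^{1-c}$ hold because $\rho<1$ and $R'<R$. Also $\rho^2d\le2dI(\rho)\le2\log k$. By Theorem \ref{thm:transfer}(ii), $\rho_k\ge\rho-o(1)$ w.h.p.

Conversely, fix $\rho<1$ with $I(\rho)>R$. By Chernoff's bound, the probability that some observation has $\mathbf 1^\top\omega^j\ge\rho d$ is at most $ke^{-dI(\rho)}\to0$. Since $\mathbf 1^\top\bar\omega/d\to0$ in probability, \eqref{eq:hull} gives $\rho_k\le\rho+o(1)$ w.h.p.
\end{proof}

\section{Consequences for Two-Stage Problems}\label{sect:consequences}
For fixed $x$, the estimate $\Qk(x)$ is biased downward. Indeed, averaging an extremal distribution over all samples produces a member of $\PP$, so the expectation of $\Qk(x)$ is at most $\QQ(x)$. Theorem \ref{thm:main} supplies guarantees in the other direction.

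\begin{corollary}\label{cor:twostage}
Under the assumptions of Theorem \ref{thm:main}, fix $\eta\in(0,1)$ and let $\rho=(1-\eta)B^{-1}\sqrt{2\Lambda_k/d}$. W.h.p., for all models \eqref{eq:drlp} and all $x\in\mathcal X$ simultaneously,
\[
\max_{P\in\PP}\E_P[Q(x,\bar\omega+\rho\omega)]\le\Qk(x)\qquad\text{and}\qquad
\QQ(x)\le\max_{p\in\Pk}\sum_jp_j\,Q\Big(x,\frac{\omega^j-\bar\omega}{\rho}\Big).
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:factor} to $f=Q(x,\cdot)$ and to $f=Q(x,(\cdot-\bar\omega)/\rho)$.
\end{proof}

The event in the corollary does not depend on $x$, so it covers decisions computed from the same sample, such as the incumbent of DRSD. The factor does not depend on the size of either stage. After the inner maximum is dualized, minimizing the first-stage cost plus the right side of the second inequality is a linear program with $k$ scenarios. W.h.p., its value is an upper bound on \eqref{eq:drlp}.

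The definition of $\rho_k$ allows the convex function to depend on the sample. The next result shows that a fixed second-stage program can be just as bad. Let $\xi$ range over the list used in Proposition \ref{prop:upper}, and consider
\begin{align}\label{eq:test}
Q(x,\omega)=\min\{y~|~y\ge\xi^\top\omega\text{ for all }\xi\text{ in the list}\}.
\end{align}
This program has fixed recourse and right-hand side uncertainty, and its dual feasible region is a simplex. It has $O(d^\ell)$ rows, hence only $O(d)$ in the mean-covariance case.

\begin{corollary}\label{cor:test}
Let $P^\star$ be uniform on $\{-1,1\}^d$. Assume \ref{A3}, $k\ge d^{\ell+1}$ and $\log k=o(d)$. For the program \eqref{eq:test}, $\QQ(x)=d$, while $\Qk(x)/\sqrt{2d\Lambda_k}\to1$ in probability.
\end{corollary}
\begin{proof}
We have $Q\le d$ on $\Omega$, with equality on the list, whose uniform distribution lies in $\PP$. So $\QQ(x)=d$. Here $Q=\sqrt d\,F$, with $F$ as in \eqref{eq:code}, and $\Lambda_k=\Gamma_k$. Lemma \ref{lem:tail} gives the upper bound on $\Qk(x)$. By \eqref{eq:factor} and \eqref{eq:code}, $\Qk(x)\ge\rho_kd$, and Theorem \ref{thm:main} gives the lower bound.
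\end{proof}

\begin{remark}
A different rule for selecting scenarios cannot raise the protection factor by much. For any $k$ points of $\{-1,1\}^d$, averaging over random sign vectors yields an $a\in\{-1,1\}^d$ with $\max_j|a^\top\omega^j|\le\sqrt{2d\log(2k)}$. Applying \eqref{eq:hull} to $\pm a$ gives $\rho\le\sqrt{2\log(2k)/d}$. Independent sampling attains this value asymptotically when $\log k/\log d\to\infty$ and $\log k=o(d)$.
\end{remark}

\section{Conclusions}\label{sect:conclusion}
We determined how much of a moment-based ambiguity set is represented by its sample-supported approximation in high dimension. With marginal moments, or with the mean and covariance, the protection factor is asymptotically $B^{-1}\sqrt{2\log(k/d)/d}$, and the only first-order loss comes from the size of the convex hull. Mixed moments of order three and higher create a range of sample sizes in which, on the discrete cube, more observations bring no first-order gain. The results are asymptotic in $d$ and rely on independent coordinates. For $t\ge3$, $B>1$ and polynomial sample sizes above $d^{\ell+1}$, our bounds differ by a factor of at most $B^2$. The exact constant in that range remains open, as does the analogous question for the sample-supported Wasserstein sets of \cite{GB}.

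\appendix
\section{Proofs}\label{sect:proofs}
We use three standard facts about independent, identically distributed samples. Below, $\sigma_1,\dots,\sigma_k$ are independent random signs, and an outer $\E$ averages over the sample and the signs. By continuity, all suprema may be taken over countable families.
\begin{enumerate}[label=(F\arabic*)]
\item Bernstein's inequality \cite[Theorem 2.10]{BLM}: if $\E|Y|^m\le m!\,vb^{m-2}/2$ for all integers $m\ge2$, then $|(\Eh-\E)[Y]|\le\sqrt{2vx/k}+bx/k$ with probability at least $1-2e^{-x}$.
\item Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}: if $\varphi(\cdot,\omega)$ is $D$-Lipschitz and vanishes at zero for every $\omega$, then
\[
\E\sup_{g\in\mathcal G}\big|(\Eh-\E)[\varphi(g(\omega),\omega)]\big|\le4D\,\E\sup_{g\in\mathcal G}\big|\Eh[\sigma g]\big|.
\]
\item Talagrand's inequality in Bousquet's form \cite[Theorem 12.5]{BLM}: if $|g|\le b$ and $\E[g^2]\le v$ on $\mathcal G$, then $Y=\sup_{g\in\mathcal G}|(\Eh-\E)[g]|$ is at most $C(\E[Y]+\sqrt{vx/k}+bx/k)$ with probability at least $1-e^{-x}$.
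\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:hyper}]
For $r\ge2$, if $\E[Y\,|\,X]=0$, then $\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2$ \cite[Proposition 2.1]{Rio}. Write $h=h_0+\sum_{m\ge1}g_m(\omega_d)h_m$, where the $g_m$ are the nonconstant orthonormal polynomials of $\nu_d$ and the $h_m$ depend on the other coordinates. By \ref{A2}, $|\sum_{m\ge1}g_mh_m|^2\le K^2\sum_{m\ge1}h_m^2$. With Minkowski's inequality we get
\[
\|h\|_r^2\le\|h_0\|_r^2+rK^2\sum_{m\ge1}\|h_m\|_r^2.
\]
Repeat this for each coordinate. Every squared coefficient of $h$ is multiplied by $rK^2$ at most $t$ times, so $\|h\|_r^2\le(rK^2)^t$. H\"older's inequality gives $\E|h|\ge\|h\|_2^3/\|h\|_4^2\ge c$. Markov's inequality with $r=10\log k$ gives the tail bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
By convexity it suffices to consider $u\in\{-1,0,1\}^k$. Fix such a vector with exactly $m\ge1$ nonzero entries. Scan its support in increasing order, starting with $z=0$. If $|z^\top\psi(\omega^j)|\le H\|z\|$, accept $j$ and add $u_j\psi(\omega^j)$ to $z$. Otherwise reject $j$.

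Given the earlier observations, a rejection has probability at most $k^{-10}$ by Proposition \ref{prop:hyper}. The probability of at least $m/2$ rejections is therefore at most $2^mk^{-5m}$. There are at most $(2k)^m$ choices of $u$, and $\sum_{m\ge1}(4k^{-4})^m\to0$. So, w.h.p., for every such $u$ fewer than half of the indices are rejected.

Let $D=K^t\sqrt q$. An acceptance changes $\|z\|^2$ to at most $(\|z\|+H)^2+D^2$. By induction, $\|z\|\le Hn+D\sqrt n$ after $n$ acceptances. Apply the same bound to the restriction of $u$ to the rejected indices, and continue. The total is at most
\[
\sum_{i\ge0}\big(Hm2^{-i}+D\sqrt{m2^{-i}}\big)\le2Hm+4D\sqrt m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
(a) By \eqref{eq:Z}, $\E|\kappa_ag|^m\le M^{m-1}\E_{P_a}|g|^m\le m!\,C^mM^{m-1}$. So (F1) applies with $v,b\le CM$. By \ref{C1}, the partial derivatives of $a\mapsto\log L_a(\omega)$ are bounded on $\operatorname{conv}\Omega$. Since $\kappa_a\le k$, the map $(a,u)\mapsto\kappa_a(\omega)g(\omega)$ is $k^C$-Lipschitz, uniformly in $\omega\in\Omega$. A net of $\exp(Cd\log k)$ pairs $(a,u)$ thus approximates all these functions within $1/k$. Take $x=Cd\log k$ in (F1) and use a union bound. With probability at least $1-1/k$, all deviations are at most
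\[
\Delta:=C\sqrt{Md\log k/k}\le k^{-c}.
\]

The same argument applies with a random sign in place of $g$. It gives $\E\sup_a|\Eh[\sigma\kappa_a]|\le\Delta+M/k\le2\Delta$. This supremum is unchanged if we pass to convex combinations of the $\kappa_a$. By (F2), for each fixed $y>0$ and each fixed function $b$ with $|b|\le D$,
\begin{align}\label{eq:contraction}
\E\sup_{|\mu|=1}\big|(\Eh-\E)[\min\{\kappa_\mu,y\}\,b]\big|\le8D\Delta.
\end{align}

(b) For $0<|\mu|\le1$ we have $\min\{\kappa_\mu,\lambda\}=|\mu|\min\{\kappa_{\mu/|\mu|},y\}$, where $y=\min\{\lambda/|\mu|,M\}\in[1,M]$. So it suffices to bound the supremum in \eqref{eq:contraction}, with $b=1$, uniformly in $y\in[1,M]$. Cover this interval by a geometric grid of ratio $1+\Delta^{1/4}$, which has $O(\Delta^{-1/4}\log k)$ points. By Markov's inequality, the supremum is at most $\Delta^{1/2}$ at all grid points, except with probability $O(\Delta^{1/4}\log k)$. Moving $y$ to an adjacent grid point changes $\min\{\kappa_\mu,y\}$ by at most $\Delta^{1/4}\kappa_\mu$. By (a), the true and sample means of $\kappa_\mu$ are at most $2$. This proves (b).

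(c) Fix $h$. The functions $\min\{\kappa_\mu,\lambda\}\tilde h$ are bounded by $3\lambda H$, and their second moments are at most $9\lambda H^2$. By \eqref{eq:contraction} and (F3), with probability at least $1-e^{-x}$ their deviations are all at most
\[
CH\big(\Delta+\sqrt{\lambda x/k}+\lambda x/k\big).
\]
The unit sphere of $\HH$ has a $k^{-3}$-net of size $\exp(Cq\log k)$. Take $x=Cq\log k$ and a union bound over the net. Because $\lambda q\le k^{1-c}$, the display is at most $k^{-c}$. Replacing $h$ by its nearest net point changes each function by at most $\lambda K^t\sqrt q\,k^{-3}\le1/k$. This completes the proof.
\end{proof}

\end{document}
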